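# Singular Value Thresholding Lets Wide Two-Layer ReLU Networks Learn Nondegenerate Multi-Index Classifiers from $d^{2s/3+\varepsilon}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** LocalDrop alternates backpropagation with a step that keeps the leading singular values of each weight matrix and thresholds the others. We prove that this step can reduce sample complexity by a polynomial factor. The inputs are uniform on the sphere in $\mathbb R^d$. The binary labels depend on a fixed number of hidden directions and are uncorrelated with all polynomials of degree below $s\ge3$, while their degree-$s$ moments involve every hidden direction. The parity of $s$ hidden directions is an example. We train a two-layer ReLU network of large polynomial width by one-pass SGD on the squared loss, in the lazy scaling, from a Gaussian first layer and a zero output layer, without dropout. Without thresholding, the network is no better than the zero predictor after $d^s$ samples. With one thresholding step that removes the tail, it attains vanishing excess risk from $O(d^{2s/3+\varepsilon})$ samples. For $s\ge4$ this is below the rate $d^{s-1}$ known for gradient descent, although the activation and the loss are not adapted to $s$. With the degree-$s$ Hermite activation and a small step size, the same step recovers the hidden directions from $d^{s/2+\varepsilon}$ samples.

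## 1 Introduction

Neural networks are usually trained with many more parameters than examples, and many regularizers have been designed to help them generalize. LocalDrop, proposed by Lu et al. [1], penalizes the singular values of each weight matrix beyond the first $h$. It is optimized in two stages: backpropagation runs for a period, and then the tail singular values are thresholded. Its authors wanted a regularizer whose benefit follows from theory.

Their analysis does not establish such a benefit. Their complexity bound contains a term that does not decrease with the sample size. The objective cannot explain the benefit either. For a ReLU network with scalar output and $h\ge1$, moving scale into the last layer makes the penalty arbitrarily small without changing the function. We therefore study the two-stage procedure itself, and ask whether it learns something that backpropagation does not learn from the same data.

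Multi-index models are the standard test for this question. If the label is uncorrelated with all polynomials of degree below $s$, kernel methods need about $d^s$ samples [2], and online gradient descent on a single neuron needs about $d^{s-1}$ [3]. Low-degree lower bounds indicate that efficient algorithms need $d^{s/2}$ [4], [5], [6]. The gradient methods known to approach this limit use an activation or a loss tailored to the problem.

We prove three results for spherical inputs, binary labels and two-layer networks of polynomial width.

1. In a lazily trained ReLU network, the Gram matrix of the first layer acquires a signal of order $n^2d^{-s}$ after $n$ steps, up to step-size factors. Its anisotropic noise is at most about $\sqrt n$, plus a vanishing fraction of the signal (Theorem 1).
2. For nondegenerate multi-index models, one thresholding step turns this signal into a nearly Bayes-optimal classifier, using $O(d^{2s/3+\varepsilon})$ samples. The same run without thresholding fails with $d^s$ samples (Theorem 2).
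3. With a Hermite activation, the head recovers the hidden subspace of these models from $d^{s/2+\varepsilon}$ samples (Theorem 3).

The exponent $2s/3$ comes from an interaction between the layers. ReLU responds to low-degree noise much more strongly than to a degree-$s$ signal. However, the output layer keeps correcting its own low-degree errors, and this feedback prevents the noise from accumulating in the first layer. The hidden directions thus reach the top of the spectrum long before the network predicts anything.

To our knowledge, Theorem 2 is the first polynomial-time guarantee with a sample exponent below $s-1$ for a randomly initialized ReLU network on these problems.

## 2 Related Works

### 2.1 Low-Rank Regularizations for Neural Networks

Singular value thresholding was analyzed for matrix completion by Cai, Candès and Shen [7]. Hu et al. [8] proposed leaving the leading singular values unpenalized. Alvarez and Salzmann [9] and Xu et al. [10] interleaved network training with thresholding for the purpose of compression. Lu et al. [1] used it for generalization and combined it with dropout. We analyze their variant without dropout.

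### 2.2 Theoretical Analyses of Feature Learning

Ben Arous, Gheissari and Jagannath [3] identified the exponent $s-1$ for online SGD. Abbe, Boix-Adserà and Misiakiewicz [11] obtained it for two-layer networks on a class of multi-index targets, and conjectured that it governs SGD in general. One large gradient step needs about $d^s$ samples [12].

Reusing data can help by implicitly transforming the labels [13]. This cannot lower $s$ for binary labels, since every function of a binary label is affine. Zhang et al. [14] obtained nearly linear sample complexity for multi-index models of exponent two. Mean-field Langevin dynamics needs few samples, but its general running-time guarantees are exponential [15].

For single-index models, the exponent $s/2$ is reached by smoothing the loss [16], perturbing the weights [17] or averaging Langevin iterates [18]. These methods use the link function, or a gradient designed to have no low-degree components. Spectral estimators based on tensor unfolding reach $s/2$ without a network [5], [6]. The statistic that appears in our proof of Theorem 3 is a version of theirs. That theorem shows that ordinary SGD writes this statistic into the weights.

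We use the lazy scaling of Chizat, Oyallon and Bach [19] and the harmonic analysis of kernels in [2]. The relation between weight Gram matrices and gradient outer products was emphasized by Radhakrishnan et al. [20]. Zhu et al. [21] showed that derivatives of a kernel predictor can reveal relevant coordinates before the predictor is accurate. The main new ingredient here is the $\sqrt n$ bound on the noise.

## 3 Spectrum of the Trained Weights

Consider independent examples $(x_t,y_t)$, where $x_t$ is uniform on the unit sphere of $\mathbb R^d$ and $y_t\in\{-1,1\}$. Let $f(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the operator norm of a matrix. The component of a function $\psi$ in the spherical harmonics of degree $q$ is denoted by $\psi_q$. It is extended to $\mathbb R^d$ as a homogeneous harmonic polynomial. All limits are taken as $d\to\infty$, with $s\ge3$ fixed.

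**Definition 1.** The labels have *exponent at least $s$* if $f_q=0$ for all $q<s$. In this case put
$$\Gamma=\frac{\mathbb E[\nabla f_s\nabla f_s^\top]}{d+2s-2}.$$
This matrix is positive semidefinite, with trace $s\|f_s\|^2\le s$.

**Definition 2.** The labels follow a *nondegenerate $k$-index model of exponent $s$* if they have exponent at least $s$ and the following hold.

- We have $f(x)=g_d(\sqrt d\,U^\top x)$, where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $k$ is fixed.
- The links $g_d:\mathbb R^k\to[-1,1]$ converge almost everywhere to a function $g$.
- For $z\sim N(0,I_k)$, the tensor $T=\mathbb E[g(z)z^{\otimes s}]$ satisfies $T(v,\cdot)\ne0$ for every $v\ne0$.

For $k=1$ the last condition says only that $\mathbb E[g(z)z^s]\ne0$. The parity $g_d(z)=\operatorname{sign}(z_1\cdots z_s)$ satisfies the definition, also under independent label flips at a fixed rate below $1/2$. When the label depends only on the direction of the input, as for parities, Gaussian inputs reduce to our setting by normalization.

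### 3.1 The Network

With $\phi(u)=\max(u,0)$, the network is
$$\hat f(x)=\frac1{\tau m}\sum_{j=1}^m a_j\,\phi(w_j^\top x+b_j).$$
The matrix $W\in\mathbb R^{m\times d}$ has rows $w_j^\top$. We initialize $a_j=0$ and draw $\omega_j=(w_j,b_j)$ independently from $N(0,I_{d+1})$. All parameters are trained by SGD on $\frac12(y-\hat f(x))^2$ with learning rate $\eta\tau^2m$. With $\tilde x=(x,1)$ and $\hat r_t=y_t-\hat f_{t-1}(x_t)$, step $t$ is the simultaneous update
$$a_j\leftarrow a_j+\eta\tau\hat r_t\,\phi(\omega_j^\top\tilde x_t),\qquad
\omega_j\leftarrow\omega_j+\eta\tau\hat r_t\,a_j\phi'(\omega_j^\top\tilde x_t)\,\tilde x_t. \tag{1}$$
Unless stated otherwise,
$$\tau=d^{-A},\qquad m=d^{8A}, \tag{2}$$
where $A$ is any fixed integer above a constant $A_0(s)$.

### 3.2 The Gram Matrix of the First Layer

**Theorem 1.** *Assume that the labels have exponent at least $s$. Let $d^2\le n\le d^{s-1/2}$ and $\eta=d^{-\gamma}$, with fixed $\gamma\in(0,1]$. There is a deterministic number $\lambda_s\asymp d^{-s}$ such that the following holds with $S=\eta^2n^2\lambda_s$. For every fixed $\delta>0$, with probability $1-o(1)$, the weights after $n$ steps satisfy*
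$$\min_{\rho\in\mathbb R}\Big\|\frac{W_n^\top W_n}{m\tau^2}-\rho I-S\,\Gamma\Big\|\le d^{\delta}\Big(\sqrt n+\frac S{\sqrt d}\Big). \tag{3}$$

The proof is given in the Appendix. The theorem assumes no multi-index structure. The term $\rho I$ does not affect singular vectors, so the relevant comparison is between $n^2d^{-s}$ and $\sqrt n$. These are equal at $n=d^{2s/3}$.

## 4 Optimization

### 4.1 The Two-Stage Procedure

For a singular value decomposition $W=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, the second stage of LocalDrop is the map
$$\mathcal T_{h,\theta}(W)=\sum_{i\le h}\sigma_iu_iv_i^\top+\sum_{i>h}(\sigma_i-\theta)_+u_iv_i^\top .$$
The output layer has rank at most one and is unchanged by it. We study the first two periods of the procedure.

> **Algorithm 1.** Input: period $n$, head size $h$, threshold $\theta\ge2\sqrt m$.
> 1. Run $n$ steps of (1).
> 2. Replace $W$ by $\mathcal T_{h,\theta}(W)$.
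> 3. Draw $J$ uniformly from $\{0,\dots,n-1\}$ and run $J$ more steps of (1).
> 4. Return the network $\hat f_{\rm out}$.

Let $P$ denote the orthogonal projector onto the span of the top $h$ right singular vectors of $W_n$.

**Theorem 2.** *Assume a nondegenerate $k$-index model of exponent $s\ge3$. Fix $h\ge k$ and $\varepsilon\in(0,1/2)$, and take $n=\lfloor d^{2s/3+\varepsilon}\rfloor$ and $\eta=d^{-\varepsilon/2}$. Then:*

1. *$\|(I-P)U\|\to0$ in probability.*
2. *$\|\hat f_{\rm out}-f\|\to0$ in probability. In particular, the excess classification error of $\operatorname{sign}\hat f_{\rm out}$ tends to zero in probability.*
3. *If the same network is trained by (1) without thresholding, then with probability $1-o(1)$,*
$$\min_{t\le d^s}\|\hat f_t-f\|^2\ge\|f\|^2-o(1).$$

Here $\|f\|^2\to\mathbb Eg(z)^2>0$. The algorithm uses at most $2n$ examples and runs in polynomial time. It does not use the link, and it needs only an upper bound on $k$. For a parity of twelve hidden directions, its sample size is $O(d^{8+\varepsilon})$, compared with $d^{11}$ at the usual gradient descent rate and $d^{12}$ for kernels.

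### 4.2 An Extension to Hermite Activations

An activation with no low-degree Hermite components produces much less noise.

**Theorem 3.** *Assume a nondegenerate $k$-index model of exponent $s\ge3$. Let $\phi=\mathrm{He}_s/\sqrt{s!}$ and remove the biases. Take $\tau=1$, $\eta=d^{-A}$ and $m=d^{8A}$, with $A\ge A_0(s)$. Fix $h\ge k+1$ and $\varepsilon\in(0,1/2)$. After $n=\lfloor d^{s/2+\varepsilon}\rfloor$ steps of SGD, $\|(I-P)U\|\to0$ in probability.*

This matches the exponent of the low-degree lower bounds in [4], [5], [6].

## 5 Conclusion

The thresholding stage of LocalDrop can improve the sample exponent of a ReLU network from at least $s$ to at most $2s/3$. It does so by extracting features that lazy training has already stored in the weights. The analysis uses one hidden layer, a large polynomial width and a threshold that removes the whole tail. It does not cover dropout, or degenerate links whose directions must be found in several rounds. We have not shown that $2s/3$ is the best exponent for this procedure with ReLU.

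## 6 Appendix

### 6.1 Preliminaries

We write $\mathrm{poly}$ for a quantity bounded by a power of $d$ that depends only on $s$, and in particular not on $A$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\delta,L>0$ the norm of $X$ exceeds $d^\delta Y$ with probability at most $d^{-L}$ for large $d$. Such bounds survive polynomially many union bounds. The symbol $\mathbb E_t$ denotes conditioning on the first $t$ examples. For a matrix $M$, put $\operatorname{sym}M=M+M^\top$ and $M^\circ=M-(\operatorname{tr}M/d)I$.

**Harmonics** (see [22]). The space of degree-$q$ harmonics has dimension $D_q$, which increases with $q$ and satisfies $D_q\asymp d^q$ for fixed $q$. Its reproducing kernel $Z_q^x$ satisfies $\langle\psi,Z_q^x\rangle=\psi_q(x)$ and $\|Z_q^x\|^2=D_q$. Put $d_q=d+2q-2$. If $p$ is harmonic of degree $q$, then $x_jp$ has components only in degrees $q\pm1$, and
$$(x_jp)_{q-1}=\frac{\partial_jp}{d_q},\qquad \mathbb E|\nabla p|^2=qd_q\|p\|^2,\qquad \mathbb E\|\nabla^2p\|_F^2=q(q-1)d_qd_{q-1}\|p\|^2. \tag{4}$$
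For any homogeneous polynomial $p$ of degree $l$, Gaussian integration by parts gives
$$\mathbb E[x_jp]=\mathbb E[\partial_jp]/(d+l-1). \tag{5}$$

**Hypercontractivity** [23]. For $l\ge2$, a degree-$q$ harmonic satisfies $\|p\|_{L^l}\le(l-1)^{q/2}\|p\|$. Hence all fixed moments of a vector-valued polynomial of bounded degree are bounded by a constant times its $L^2$ norm. If such a polynomial is determined by the first $t-1$ examples, then $p(x_t)\prec\|p\|$.

**Martingales.** Tropp's Freedman inequality [24] states the following. Consider a symmetric $d\times d$ martingale with increments bounded by $R$. The probability that it ever has norm at least $u$, while its predictable quadratic variation has norm at most $v$, is at most $2d\exp(-u^2/(2v+2Ru/3))$. We use it in this form.

> **(M)** Let $X_1,\dots,X_n$ be adapted symmetric matrices with $\|X_t\|\le\mathrm{poly}$ surely. Suppose $X_t\prec\sqrt v$ for a deterministic $v\ge1/\mathrm{poly}$, and $\sum_t\mathbb E_{t-1}X_t^2\prec V$ for a possibly random $V\ge v$. Then $\max_t\|\sum_{i\le t}(X_i-\mathbb E_{i-1}X_i)\|\prec\sqrt V$.

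To deduce (M), set $X_t$ to zero when its norm exceeds $d^\delta\sqrt v$. By the sure bound and Markov's inequality, this changes the conditional means by $O_\prec(d^{-L})$ for every $L$. Then apply Freedman's inequality at each of the $O(\log d)$ dyadic levels of the variation.

### 6.2 The Kernel Process

Let $\mathcal H=L^2(N(0,I_{d+1}))$. Define $\Phi(x)\in\mathcal H$ by $\Phi(x)(\omega)=\phi(\omega^\top\tilde x)$, and let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $\|\Phi(x)\|^2=(1+|x|^2)/2$.

On the sphere, $K$ acts on degree $q$ by an eigenvalue $\lambda_q\ge0$, and $\sum_q\lambda_qD_q=1$. The Hermite expansion gives $K(x,x')=\sum_lc_l\langle x,x'\rangle^l$. Every $c_l$ is positive, because the Gaussian smoothing of ReLU is not a polynomial. Each kernel $\langle x,x'\rangle^l$ is positive semidefinite, with eigenvalue $l!/(d(d+2)\cdots(d+2l-2))$ on degree $l$. Therefore
$$\lambda_q\le1/D_q\ \text{ for all }q,\qquad\lambda_q\asymp d^{-q}\ \text{ for fixed }q. \tag{6}$$

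Put $u_t=x_t$ before thresholding and $u_t=Px_t$ after it. Define $\Delta_0=0$ and
$$F_t(x)=\langle\Delta_t,\Phi(x)\rangle,\qquad r_t=y_t-F_{t-1}(u_t),\qquad\Delta_t=\Delta_{t-1}+\eta r_t\Phi(u_t). \tag{7}$$
For any $\Delta^*\in\mathcal H$, let $r_t^*=y_t-\langle\Delta^*,\Phi(u_t)\rangle$. Expanding the square and using $2r_tr_t^*\le r_t^2+r_t^{*2}$ gives
$$\|\Delta_t-\Delta^*\|^2\le\|\Delta_{t-1}-\Delta^*\|^2+\eta r_t^{*2}-\eta(1-\eta)r_t^2. \tag{8}$$
Taking $\Delta^*=0$ shows that, surely,
$$\|\Delta_t\|^2\le\eta t,\qquad\Big\|\sum_{q>Q}F_{t,q}\Big\|^2\le\frac{\eta t}{D_{Q+1}}\quad\text{for every }Q. \tag{9}$$
Finally, with $\nabla$ the Euclidean gradient, set
$$N=\eta\sum_{t=1}^nr_t\operatorname{sym}\big(\nabla F_{t-1}(x_t)x_t^\top\big).$$

**Lemma 1.** *There is an event of probability $1-o(1)$, determined by the initialization and the first $n$ inputs, on which*
$$\|m^{-1}W_n^\top W_n-I-\tau^2N\|\le\tau^3\,\mathrm{poly}. \tag{10}$$
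*On this event, for all $t\le d^s$ and all unit $x$, the output $\hat f_t(x)$ is within $\tau\,\mathrm{poly}$ of $F_t(x)$ before thresholding, and of $F_t(Px)$ after it. This also covers the run with no thresholding.*

*Proof.* Let $\omega_j^0=(w_j^0,b_j^0)$ be the initial parameters. We require:

- (a) $\max_j|\omega_j^0|\le d$ and $\|m^{-1}W_0^\top W_0-I\|\le\tau^3$.
- (b) For all $u,u'$ in the unit ball, $m^{-1}\sum_j\Phi(u)(\omega_j^0)\Phi(u')(\omega_j^0)$ is within $\tau$ of $K(u,u')$.
- (c) For $i<t\le n$, the vector $m^{-1}\sum_j\phi(\omega_j^{0\top}\tilde x_i)\phi'(\omega_j^{0\top}\tilde x_t)w_j^0$ is within $\tau$ of its mean $\nabla_{x_t}K(x_i,x_t)$.
- (d) For $t\le n$, at most $2\tau m$ neurons have $|\omega_j^{0\top}\tilde x_t|\le\tau$.

Since $m=\tau^{-8}$, conditions (a), (c) and (d) hold with probability $1-o(1)$ by Gaussian tails, Chebyshev's inequality and union bounds. Condition (b) follows from Bernstein's inequality on a net of mesh $\tau/(10d^2)$, whose size is $e^{O(d\log d)}$, together with (a).

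Put $\hat\Delta_t=\eta\sum_{i\le t}\hat r_i\Phi(u_i)$, and suppose inductively that $|\hat r_i|\le d^s$ for $i\le t$. Let $\omega_j^*$ equal $\omega_j^0$ before thresholding and $(Pw_j^0,b_j^0)$ after it. While $|\omega_j-\omega_j^*|\le1$, equation (1) gives $|a_j|\le\tau\,\mathrm{poly}$. It then gives $|\omega_j-\omega_j^*|\le\tau^2\mathrm{poly}$, so the first bound persists. As $\phi$ is Lipschitz,
$$a_j/\tau=\hat\Delta_t(\omega_j^0)+O(\tau^2\mathrm{poly}).$$
By (b), $\hat f_t(x)=\langle\hat\Delta_t,\Phi(u)\rangle+O(\tau\,\mathrm{poly})$, where $u=x$ or $u=Px$ as appropriate. Thus $\hat\Delta$ obeys (7) with labels perturbed by $O(\tau\,\mathrm{poly})$. The maps $I-\eta\Phi(u)\otimes\Phi(u)$ are contractions, so $\|\hat\Delta_t-\Delta_t\|\le\tau\,\mathrm{poly}$. Hence $|\hat r_{t+1}-r_{t+1}|\le\tau\,\mathrm{poly}$, and (9) closes the induction.

For $t\le n$, equation (1) gives
$$m^{-1}(W_t^\top W_t-W_{t-1}^\top W_{t-1})=\eta\tau^2\hat r_t\operatorname{sym}(\hat g_tx_t^\top)+O(\tau^4\mathrm{poly}),$$
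where $\hat g_t=(\tau m)^{-1}\sum_ja_j\phi'(\omega_j^\top\tilde x_t)w_j$. By (d), at most $2\tau m$ of these gates differ from their initial values. By (c), it follows that $\hat g_t=\nabla F_{t-1}(x_t)+O(\tau\,\mathrm{poly})$. Summing over $t$ proves (10).

In particular $\|W_n\|\le2\sqrt m$, so thresholding replaces $W_n$ by $W_nP$. This does not increase $|\omega_j-\omega_j^*|$, which justifies continuing the induction past time $n$. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, $\|F_t\|\prec\sqrt\eta$ and $F_{t-1}(x_t)\prec\sqrt\eta$ for $t\le n$.*

*Proof.* Split $F_{t-1}$ at a large fixed degree $Q$. Apply hypercontractivity to the low degrees, and (9) with Markov's inequality to the rest. As $Q$ is arbitrary,
$$F_{t-1}(x_t)\prec\|F_{t-1}\|+1/d. \tag{11}$$
Let $\xi_t$ be $\eta r_tK(x_t,\cdot)$ minus its conditional mean $\eta K(f-F_{t-1})$. Then
$$F_t=\big(I-(I-\eta K)^t\big)f+\sum_{i\le t}(I-\eta K)^{t-i}\xi_i.$$
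The first term has norm at most $n\eta/D_s=O(d^{-1/2})$. For every unit $x$,
$$\sum_{l\ge0}\eta^2\|(I-\eta K)^lK(x,\cdot)\|^2=\sum_q\frac{\eta^2\lambda_q^2D_q}{1-(1-\eta\lambda_q)^2}\le\eta,$$
and the individual terms on the left do not depend on $x$.

Stop the process at the first time that $\|F_t\|>\eta^{1/4}$. Up to this time, (11) allows us to truncate $r_i$ at $2$, with negligible error as in (M). Pinelis' inequality [25] states that a Hilbert-space martingale with increments bounded by $b_i$ exceeds $u$ in norm with probability at most $2\exp(-u^2/(2\sum b_i^2))$. So the stopped sum is $O_\prec(\sqrt\eta)$ for each $t$. Consequently, stopping occurs by time $n$ with probability smaller than every power of $d$. This proves the first claim, and (11) gives the second. ∎

### 6.3 Proof of Theorem 1

By (10), it suffices to show that $N^\circ$ is close to $S\Gamma^\circ$. Fix $Q=8s$. In this subsection, harmonics have degree at most $Q+2$ unless stated otherwise.

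**Step 1: a bilinear form.** Define
$$B(\psi,\psi')=d\,\mathbb E\big[\psi\psi'(xx^\top-I/d)\big].$$
For symmetric traceless $V$, we have $\mathbb E(x^\top Vx)^2\le2\|V\|_F^2/d^2$. Hypercontractivity therefore gives $\|B(p,p')\|_F\le C\|p\|\|p'\|$ for harmonics $p,p'$.

Let $p$ and $p'$ have degrees $q$ and $q'$. Then $B(p,p')=0$ unless $|q-q'|\in\{0,2\}$. Equations (4) and (5) give
$$B(p,p')=\begin{cases}\dfrac d{d_{q+1}}\,\mathbb E\big[p'\operatorname{sym}(\nabla p\,x^\top)\big]^\circ,&q'=q,\\[2mm]
\dfrac d{d_qd_{q-1}}\,\mathbb E[p'\nabla^2p]=\dfrac d{2d_q}\,\mathbb E\big[p'\operatorname{sym}(\nabla p\,x^\top)\big],&q'=q-2.\end{cases} \tag{12}$$
Since $\mathbb E[p\,\nabla p\,x^\top]=\mathbb E[\nabla p\nabla p^\top]/d_q$, the first case implies
$$\frac{\mathbb E[\nabla p\nabla p^\top]}{d_q}=\frac qd\|p\|^2I+\frac{d_{q+1}}{2d}B(p,p). \tag{13}$$

We also need the matrix polynomial $x\mapsto B(p,Z_{q'}^x)$, which is the degree-$q'$ part of $d\,p(x)(xx^\top-I/d)$. We measure it by the $L^2$ norm of its Frobenius norm.

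- **(B1)** If $q'=q-2$, it equals $d\,\nabla^2p/(d_qd_{q-1})$ and has norm $O(\|p\|)$.
- **(B2)** If $q'=q$, it equals $\frac d{d_{q+1}}[\operatorname{sym}(\nabla p\,x^\top)-2\nabla^2p/d_{q-1}]^\circ$. This is a bounded multiple of $\operatorname{sym}(\nabla p\,x^\top)$ plus a polynomial of norm $O(\|p\|)$. Its total norm is $O(\sqrt d\,\|p\|)$.
- **(B3)** If $q'=q+2$, it has norm at most $d\|p\|$.

Taking maxima over $t\le n$ and over the indicated degrees, set
$$\mathcal X=\max_{t;\ q,q'\le Q}\Big\|\eta\sum_{i\le t}B(F_{i,q},F_{i,q'})\Big\|,\qquad
\mathcal Y=\max_{t;\ q\le Q,\ q'\le Q+2}\Big\|\eta\sum_{i\le t}B(F_{i,q},f_{q'})\Big\|.$$

We use the following identity twice. If $Y_0=0$ and $Y_t=(1-\eta\Lambda)Y_{t-1}+\Lambda E_t$ with $0<\eta\Lambda\le1$, then
$$\eta\sum_{i\le t}Y_i=\sum_{i\le t}\alpha_{t,i}E_i,\qquad\alpha_{t,i}=1-(1-\eta\Lambda)^{t-i+1}\le\min(1,n\eta\Lambda). \tag{14}$$
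The weights decrease in $i$. By summation by parts, the norm of (14) is at most
$$\min(1,n\eta\Lambda)\max_{l\le t}\Big\|\sum_{i\le l}E_i\Big\|. \tag{15}$$

**Step 2: the linear terms.** From (7),
$$F_{t,q}=F_{t-1,q}+\eta\lambda_qr_tZ_q^{x_t},\qquad\mathbb E_{t-1}[r_tZ_q^{x_t}]=f_q-F_{t-1,q}. \tag{16}$$
Apply (14) to $Y_t=B(F_{t,q},f_{q'})$ with $\Lambda=\lambda_q$. Here $E_t$ is $\eta B(f_q,f_{q'})$ plus the conditionally centered version of $\eta r_tB(f_{q'},Z_q^{x_t})$.

Only $q'\ge s$ matters. In the cases $q=q'-2$, $q=q'$ and $q=q'+2$, bounds (B1)–(B3) show that $\alpha_{t,i}B(f_{q'},Z_q^{x_i})$ is respectively
$$O_\prec(1),\qquad O_\prec(nd^{-s+1/2}),\qquad O_\prec(nd^{-s-1}).$$
All three are $O_\prec(1)$, and $r_i\prec1$ by Lemma 2. Applying (M) for each $t$ yields
$$\eta\sum_{i\le t}B(F_{i,q},f_{q'})=\eta\Big(\sum_{i\le t}\alpha_{t,i}\Big)B(f_q,f_{q'})+O_\prec(\sqrt n). \tag{17}$$
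The deterministic term vanishes for $q<s$, is $O(S)$ for $q=s$, and is $O(S/d)$ for $q>s$. In particular,
$$\mathcal Y\prec S+\sqrt n. \tag{18}$$

**Step 3: the martingale terms.** Let $p_t=F_{t-1,q}$ with $q\le Q$, and consider
$$X_t=\eta r_t\big[c\operatorname{sym}(\nabla p_t(x_t)x_t^\top)+R_t(x_t)\big].$$
Here $c=O(1)$, and $R_t$ is a predictable symmetric matrix polynomial of bounded degree and norm $O(\|p_t\|)$. We claim that
$$\max_{t\le n}\Big\|\sum_{i\le t}(X_i-\mathbb E_{i-1}X_i)\Big\|\prec\sqrt{n+d\mathcal X}. \tag{19}$$

By (4) and Lemma 2, $X_t\prec\sqrt d$. On the sphere,
$$\operatorname{sym}(\nabla p\,x^\top)^2\preceq2\nabla p\nabla p^\top+2|\nabla p|^2xx^\top.$$
For a unit vector $v$, Cauchy–Schwarz and hypercontractivity give $\mathbb E[|\nabla p|^2(v^\top x)^2]\le C\|p\|^2$. By Lemma 2, we may assume $|r_t|\le2$ and $\|p_t\|\le1$, at a negligible cost in the conditional second moments. Hence, by (13),
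$$\sum_t\mathbb E_{t-1}X_t^2\prec n+\eta^2\Big\|\sum_t\mathbb E_x[\nabla p_t\nabla p_t^\top]\Big\|\prec n+d\mathcal X.$$
Now (M) proves (19).

**Step 4: the quadratic terms.** This step uses the feedback of the output layer. Let $Y_t=B(F_{t,q},F_{t,q'})$ with $q,q'\le Q$, and let $\Lambda=\lambda_q+\lambda_{q'}$. Expanding with (16) gives
$$Y_t=(1-\eta\Lambda)Y_{t-1}+\Lambda\big(E_t^{(1)}+E_t^{(2)}+E_t^{(3)}\big).$$
Here $E_t^{(1)}$ is the conditionally centered version of
$$\frac{\eta r_t}\Lambda\big[\lambda_{q'}B(F_{t-1,q},Z_{q'}^{x_t})+\lambda_qB(F_{t-1,q'},Z_q^{x_t})\big],$$
and
$$E_t^{(2)}=\frac\eta\Lambda\big[\lambda_{q'}B(F_{t-1,q},f_{q'})+\lambda_qB(F_{t-1,q'},f_q)\big],\qquad
E_t^{(3)}=\frac{\eta^2r_t^2\lambda_q\lambda_{q'}}\Lambda B(Z_q^{x_t},Z_{q'}^{x_t}).$$
We bound their three contributions to (14) separately, using (15).

*First term.* Both summands have the form treated in Step 3. In cases (B1) and (B2) this is immediate. In case (B3), the factor $d$ is absorbed by the eigenvalue ratio, which is $O(d^{-2})$ by (6). The contribution is $O_\prec(\sqrt{n+d\mathcal X})$.

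*Second term.* Each nonzero summand contains an eigenvalue of degree at least $s$. The contribution is at most $2n\eta D_s^{-1}\mathcal Y=O(\mathcal Y/\sqrt d)$.

*Third term.* The matrix $B(Z_q^x,Z_{q'}^x)$ is traceless and invariant under the orthogonal maps fixing $x$. It is therefore a multiple of $xx^\top-I/d$. Its norm is at most $C\sqrt{D_qD_{q'}}$, while $\lambda_q\lambda_{q'}/\Lambda\le\sqrt{\lambda_q\lambda_{q'}}$. By (6),
$$E_t^{(3)}=\beta\eta^2r_t^2(x_tx_t^\top-I/d),\qquad\beta=O(1).$$
Its centered partial sums are $O_\prec(\sqrt n)$ by (M). Since $y_t^2=1$, its conditional mean is
$$\frac{\beta\eta^2}d\big[B(F_{t-1},F_{t-1})-2B(F_{t-1},f)\big].$$
By (9) and the bound $\|B(\psi,\psi')\|\le d\|\psi\|\|\psi'\|$, the components of $F_{t-1}$ above degree $Q$ contribute $o(1)$ in total. The other components contribute $O((\mathcal X+\mathcal Y)/d)$.

Combining the three bounds with (18) gives
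$$\mathcal X\prec\sqrt{n+d\mathcal X}+S/\sqrt d+\mathcal X/d.$$
Solving this inequality and using $d\le\sqrt n$, we obtain
$$\mathcal X\prec\sqrt n+S/\sqrt d. \tag{20}$$
The right side of (19) therefore obeys the same bound.

**Step 5: the Gram matrix.** On the sphere, the radial derivative of $F_t$ is $\langle\Delta_t,\Psi(x)\rangle$, where
$$\Psi(x)(\omega)=\phi'(\omega^\top\tilde x)\,w^\top x,\qquad\|\Psi(x)\|\le1.$$
The kernel $\langle\Phi(x'),\Psi(x)\rangle$ is rotation invariant. Its eigenvalues satisfy $|\lambda_q'|\le1/D_q$ by Cauchy–Schwarz. As $\Delta_t$ is a combination of the $\Phi(x_i)$, the degree-$q$ part of the radial derivative is $(\lambda_q'/\lambda_q)F_{t,q}$. Thus
$$\nabla F_t=\sum_{q\le Q}\big(\nabla F_{t,q}+\kappa_qF_{t,q}\,x\big)+e_t,\qquad\kappa_q=\lambda_q'/\lambda_q-q=O(1).$$

The radial part of $e_t$ has squared norm at most $\|\Delta_t\|^2/D_{Q+1}$, because the kernel of $\Psi$ has trace at most one. Its tangential part has squared norm at most $d\|\Delta_t\|^2/D_{Q+1}$, because
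$$\sum_qq(q+d-2)\lambda_qD_q=\mathbb E\big|\nabla_{\rm tan}\phi(\omega^\top\tilde x)\big|^2\le d.$$
By (9) and Markov's inequality, the terms $e_t$ contribute $o(1)$ to $N$ with probability $1-o(1)$.

For $p$ harmonic of degree $q$ and $\psi\in L^2$, equation (12) gives
$$\mathbb E\big[\psi\operatorname{sym}((\nabla p+\kappa_qpx)x^\top)\big]^\circ=\sum_{q'\in\{q-2,q,q+2\}}c_{q,q'}B(p,\psi_{q'}),$$
where
$$c_{q,q-2}=\frac{2d_q+2\kappa_q}d,\qquad c_{q,q}=\frac{d_{q+1}+2\kappa_q}d,\qquad c_{q,q+2}=\frac{2\kappa_q}d.$$
Take $\psi=f-F_{t-1}$ to obtain the conditional means of the increments of $N^\circ$. The martingale part is bounded by (19). The terms quadratic in $F$ are bounded by (20), or by (9) when $q'>Q$. Hence, up to $O_\prec(\sqrt n+S/\sqrt d)$ and the remainder above, $N^\circ$ equals
$$\sum_{q\le Q}\sum_{q'}c_{q,q'}\,\eta\sum_{i<n}B(F_{i,q},f_{q'}).$$

Now apply (17). The deterministic terms with $q>s$ are $O(S/d)$. So is the term $(q,q')=(s,s+2)$, because of its coefficient. The only remaining term is $q=q'=s$. For it, $c_{s,s}=1+O(1/d)$ and
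$$\eta\sum_{i<n}\alpha_{n-1,i}=\frac S2\big(1+O(d^{-1/2})\big),\qquad B(f_s,f_s)=\frac{2d}{d_{s+1}}\Gamma^\circ.$$
This term is therefore $S\Gamma^\circ+O(S/\sqrt d)$. Together with (10), this proves (3). ∎

### 6.4 Proof of Theorem 2

For fixed $l$, the density of $\sqrt d$ times $l$ orthonormal coordinates of $x$ is proportional to $(1-|z|^2/d)_+^{(d-l-2)/2}$. It converges to the standard Gaussian density, and for large $d$ it is bounded by a constant multiple of that density. We use this fact in parts 1 and 2.

**Part 1.** The function $f$ is invariant under the orthogonal maps that fix the columns of $U$. Thus $\Gamma$ is block diagonal, and it is scalar on the orthogonal complement of these columns. Since $\operatorname{tr}\Gamma\le s$,
$$\Gamma=U\Gamma_UU^\top+O(1/d),\qquad\Gamma_U=U^\top\Gamma U. \tag{21}$$

For a unit $v\in\mathbb R^k$, put $z=\sqrt d\,U^\top x$ and $p=\langle T(v,\cdot),z^{\otimes(s-1)}\rangle$. By dominated convergence, $\mathbb E[f\,(v^\top z)\,p]\to\|T(v,\cdot)\|_F^2$, uniformly in $v$. The polynomial $(v^\top z)p$ has degree $s$, so $f$ may be replaced by $f_s$ in this expectation. By (4), the expectation equals
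$$\frac{\sqrt d}{d_s}\,\mathbb E\big[p\,(Uv)^\top\nabla f_s\big]\le\|p\|\sqrt{v^\top\Gamma_Uv}.$$
As $\|p\|=O(1)$, nondegeneracy gives $\Gamma_U\succeq cI$ for some constant $c>0$ and all large $d$.

We use an elementary perturbation bound. Suppose $M=M_0+E$, where $M_0\succeq cUU^\top$ has rank at most $h$. Let $P$ project onto the top $h$ eigenvectors of $M$. Weyl's inequality gives $v^\top Mv\le\|E\|$ for every unit $v\in\ker P$, and hence $v^\top M_0v\le2\|E\|$. Therefore
$$\|(I-P)U\|^2\le2\|E\|/c. \tag{22}$$

Our parameters give $S/\sqrt n\asymp d^{\varepsilon/2}$. Take $\delta=\varepsilon/4$ in Theorem 1. After a scalar shift and a positive rescaling, $W_n^\top W_n$ equals $U\Gamma_UU^\top+o(1)$ with probability $1-o(1)$. Part 1 follows from (22).

**Part 2.** By (7) and Lemma 2,
$$\|\Delta_n\|^2=\sum_{t\le n}\big(2\eta r_tF_{t-1}(x_t)+\eta^2r_t^2\big)\prec n\eta^{3/2}.$$
Condition on the initialization and the first $n$ examples. With probability $1-o(1)$, the event of Lemma 1 holds, $\|\Delta_n\|^2=o(n\eta)$, and $\|(I-P)U\|=o(1)$.

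Fix $\nu>0$. The span of the ReLU ridge functions is dense in $L^2(N(0,I_h))$, by [26] applied to the bounded difference of two ReLUs. By mollifying their parameters, we can choose a continuous, compactly supported $\mu$ such that
$$G(\zeta)=\int\mu(v,\beta)\,\phi(v^\top\zeta+\beta)\,dv\,d\beta$$
is within $\nu$ of $\zeta\mapsto g(\zeta_1,\dots,\zeta_k)$ in that space. The function $G$ is Lipschitz and does not depend on $d$.

By Gram–Schmidt, there are matrices $V,V'\in\mathbb R^{d\times h}$ with orthonormal columns such that $P=VV^\top$, the first $k$ columns of $V'$ form $U$, and $\|V-V'\|_F=o(1)$. The Lipschitz property and the density bound give
$$\|G(\sqrt d\,V^\top x)-f(x)\|\le C_h\nu+o(1).$$

We now represent this function in the kernel process. Put $v=V^\top w$ and $\beta=\sqrt d\,b$. By homogeneity of ReLU,
$$\Phi(Px)(\omega)=d^{-1/2}\phi\big(v^\top(\sqrt d\,V^\top x)+\beta\big).$$
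The density $\pi_d$ of $(v,\beta)$ is at least $c_\mu d^{-1/2}$ on the support of $\mu$. Define $\Delta^*=\sqrt d\,\mu(v,\beta)/\pi_d(v,\beta)$. Then
$$\langle\Delta^*,\Phi(Px)\rangle=G(\sqrt d\,V^\top x),\qquad\|\Delta^*\|^2=d\int\frac{\mu^2}{\pi_d}\le C_\mu d^{3/2}=o(n\eta).$$

Sum (8) over $n<t\le2n$, divide by $n\eta$, and take conditional expectations. Subtracting the Bayes loss $1-\|f\|^2$ gives
$$\frac1n\sum_{t=n}^{2n-1}\mathbb E\|F_t(P\,\cdot)-f\|^2\le C_h^2\nu^2+o(1).$$
Since $\nu$ is arbitrary, Markov's inequality and Lemma 1 show that $\|\hat f_{\rm out}-f\|\to0$ in probability. The excess classification error is $\mathbb E[|f|\,\mathbf 1\{\operatorname{sign}\hat f_{\rm out}\ne\operatorname{sign}f\}]$, which is at most $\|\hat f_{\rm out}-f\|$.

**Part 3.** By (6) and (9), for all $t\le d^s$,
$$|\langle F_t,f\rangle|\le\|\Delta_t\|\sqrt{\langle f,Kf\rangle}\le\sqrt{\eta t/D_s}=O(\sqrt\eta).$$
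Thus $\|F_t-f\|^2\ge\|f\|^2-O(\sqrt\eta)$. Lemma 1 transfers this bound to the network. ∎

### 6.5 Proof of Theorem 3

Here $n\le d^{s-1}$. For unit $x'$ and any $x\in\mathbb R^d$, Gaussian integration by parts gives
$$\mathbb E_w[\phi(w^\top x')\phi(w^\top x)]=\langle x',x\rangle^s.$$
Conditions (a) and (c) in the proof of Lemma 1 hold with probability $1-o(1)$, with $\eta$ in place of $\tau$. Since $\phi$ is a polynomial, induction on (1) gives
$$\hat r_t=y_t+O(\eta\,\mathrm{poly}),\quad w_j=w_j^0+O(\eta^2\mathrm{poly}),\quad a_j=\eta\sum_{i\le t}y_i\phi(w_j^{0\top}x_i)+O(\eta^2\mathrm{poly}).$$
Summing the Gram increments as before,
$$m^{-1}W_n^\top W_n=I+s\eta^2H+O(\eta^3\mathrm{poly}),\qquad H=\sum_{i\ne t}y_iy_t\langle x_i,x_t\rangle^{s-1}x_ix_t^\top. \tag{23}$$

Let $\chi(x)=x^{\otimes(s-1)}-\mathbb Ex^{\otimes(s-1)}$ and $c_*=\mathbb E\langle x,x'\rangle^{s-1}$, so that $0\le c_*\le Cd^{-(s-1)/2}$. Then $\langle\chi(x),\chi(x')\rangle=\langle x,x'\rangle^{s-1}-c_*$. Let $H_0$ be defined like $H$, with this centered kernel. With $\bar x=\sum_iy_ix_i$,
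$$H=H_0+c_*\bar x\bar x^\top-c_*\sum_ix_ix_i^\top. \tag{24}$$
By (M), the last term is $O_\prec(c_*n/d)$, and hence $O_\prec(nd^{-s/2})$.

Put $\lambda=s!/(d(d+2)\cdots(d+2s-2))$. Since $f$ has no components below degree $s$, we have $\mathbb E_{x'}[f(x')\langle x',x\rangle^s]=\lambda f_s(x)$ on $\mathbb R^d$. Differentiating, and using $\mathbb E[f(x)x]=0$, gives
$$\upsilon(x):=\mathbb E_{x'}\big[f(x')\langle\chi(x'),\chi(x)\rangle x'\big]=\frac\lambda s\nabla f_s(x),\qquad\|\upsilon\|\le Cd^{1/2-s}.$$
In particular, $\mathbb EH_0=n(n-1)\lambda\Gamma/s$.

Write
$$H_0=\sum_ty_t\operatorname{sym}\big(\psi_t(x_t)x_t^\top\big),\qquad\psi_t(x)=\sum_{i<t}y_i\langle\chi(x_i),\chi(x)\rangle x_i.$$
The conditional means of the summands add up to $\sum_i(n-i)y_i\operatorname{sym}(x_i\upsilon(x_i)^\top)$. This is a sum of independent terms. By (M), it differs from $\mathbb EH_0$ by $O_\prec(n^{3/2}d^{1/2-s})$, which is $O_\prec(nd^{-s/2})$.

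For the martingale part, let $\Sigma=\mathbb E[\chi\chi^\top]$. For every unit $x$,
$$|\Sigma^{1/2}\chi(x)|^2=\operatorname{tr}\Sigma^2\le Cd^{1-s}.$$
The nonzero eigenvalues of $\Sigma$ are those of the centered kernel. Each has multiplicity at least $d$, so $\|\Sigma\|^2\le Cd^{-s}$. Moreover,
$$\mathbb E_x[\psi_t\psi_t^\top]=M_t^\top M_t,\qquad M_t=\sum_{i<t}y_i\Sigma^{1/2}\chi(x_i)x_i^\top.$$
The summands of $M_t$ are independent and have norm $O(d^{(1-s)/2})$. Their two second-moment matrices are $\Sigma^2$ and $(\operatorname{tr}\Sigma^2)I/d$. Also $\|\mathbb EM_t\|\le n\|\upsilon\|\le C\sqrt{nd^{-s}}$. Freedman's inequality, applied to the symmetric dilation, gives $\|M_t\|^2\prec nd^{-s}$.

It follows that $\|\psi_t\|^2\prec nd^{1-s}$. By hypercontractivity, $\mathbb E_x[|\psi_t|^2xx^\top]\prec nd^{-s}$ as well. So the martingale has increments $O_\prec(\sqrt{nd^{1-s}})$ and variation $O_\prec(n^2d^{-s})$. By (M), it is $O_\prec(nd^{-s/2})$.

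Combining these estimates with (21) and (24), we get, with probability $1-o(1)$,
$$\frac{sH}{n(n-1)\lambda}=U\Gamma_UU^\top+\frac{sc_*}{n(n-1)\lambda}\bar x\bar x^\top+o(1).$$
The sum of the first two terms has rank at most $k+1\le h$ and dominates $cUU^\top$. Equations (22) and (23) complete the proof. ∎
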